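# Minimax Regret in Wasserstein Distributionally Robust Mean Square Error Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal from a linear measurement with normal noise when the prior ranges over a Wasserstein ball around a normal distribution. Estimators are judged by their regret, that is, by their excess mean square error over the Bayesian estimator that knows the prior. Affine estimators minimize the worst-case error in this model. We show that they do not minimize the worst-case regret. For every observation matrix and nominal covariance matrix, we find the exact leading term of the minimax regret at small radii, both over affine and over all estimators. The ratio of the two always exceeds $1$ and never exceeds $e^2$, and both bounds are sharp. The optimum is attained by a pretest estimator with two linear pieces. We also prove that an affine estimator computed from a convex program is optimal up to a universal factor at every radius and in every dimension. This factor tends to $1$ as the capacity of the measurement channel grows.

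## 1. Introduction

A signal $x\in\mathbb R^n$ is to be recovered from the measurement
$$y=Hx+w, \tag{1.1}$$
where $H\in\mathbb R^{m\times n}$ is known and non-zero, and where $w$ is non-degenerate normal noise independent of $x$. An estimator is a measurable function $\psi:\mathbb R^m\to\mathbb R^n$. We write $\mathcal F$ for the family of all estimators and $\mathcal A$ for the affine ones.

A statistician who knows the prior $\mathbb Q$ of $x$ minimizes the mean square error by using $\mathbb E_{\mathbb Q}[x|y]$. Nguyen, Shafieezadeh-Abadeh, Kuhn and Mohajerin Esfahani [1] assume only that $\mathbb Q$ is close to a nominal normal prior $\widehat{\mathbb P}$ in the following sense.

**Definition 1.1 (Wasserstein ambiguity set).** Let $\mathbb W(\mathbb Q,\widehat{\mathbb P})^2$ be the minimum of $\mathbb E\|x-\hat x\|^2$ over all couplings of $x\sim\mathbb Q$ and $\hat x\sim\widehat{\mathbb P}$. For $\rho>0$ we set $\mathbb B_\rho=\{\mathbb Q:\mathbb W(\mathbb Q,\widehat{\mathbb P})\le\rho\}$.

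When the noise distribution is known, the results of [1] show that an affine estimator minimizes the worst-case error over $\mathbb B_\rho$ and that a normal prior is least favorable. The experiments in [1, §7.2], however, rank estimators by a different criterion, the *regret*
$$\mathcal R(\psi,\mathbb Q)=\mathbb E_{\mathbb Q}\|x-\psi(y)\|^2-\inf_{\psi'\in\mathcal F}\mathbb E_{\mathbb Q}\|x-\psi'(y)\|^2=\mathbb E_{\mathbb Q}\big\|\mathbb E_{\mathbb Q}[x|y]-\psi(y)\big\|^2 .$$
We ask which estimator is optimal under this criterion, and whether it is still affine. That is, we study
$$r_{\mathcal F}(\rho)=\inf_{\psi\in\mathcal F}\sup_{\mathbb Q\in\mathbb B_\rho}\mathcal R(\psi,\mathbb Q)\qquad\text{and}\qquad r_{\mathcal A}(\rho)=\inf_{\psi\in\mathcal A}\sup_{\mathbb Q\in\mathbb B_\rho}\mathcal R(\psi,\mathbb Q). \tag{1.2}$$
The reduction to moments used in [1] is not available here. Even for affine $\psi$, the regret depends on the whole prior through the nonlinear benchmark.

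The model of [1] also allows a second Wasserstein ball for the noise. If both radii are positive, then regret adds nothing new. Indeed, the finitely supported product distributions on which $(x,w)\mapsto Hx+w$ is injective are then dense in the ambiguity set, and the benchmark makes no error under them. Worst-case regret and worst-case error thus agree for every continuous estimator of linear growth. We therefore keep the noise distribution fixed.

Our contributions are the following.

1. We compute the limits of $r_{\mathcal A}(\rho)/\rho^2$ and $r_{\mathcal F}(\rho)/\rho^2$ as $\rho\downarrow0$. The second is attained by an estimator that uses the nominal Bayesian rule inside an explicit ellipsoid and interpolates the measurement outside it (Theorem 5.1).
2. We prove that $1<\lim_{\rho\downarrow0}r_{\mathcal A}(\rho)/r_{\mathcal F}(\rho)\le e^2$ in every instance, and that neither bound can be improved (Corollary 5.2).
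3. We prove that $r_{\mathcal A}(\rho)/r_{\mathcal F}(\rho)$ is bounded by a universal constant at all radii. It tends to $1$, uniformly over all instances, as the capacity of the channel (1.1) at power $\rho^2$ grows. An affine estimator with these guarantees is obtained from a convex program (Theorem 4.1).

Earlier work on robust regret in estimation uses benchmarks determined by two moments. Eldar and Merhav [2] study linear estimators under covariance uncertainty. Fiechtner and Blanchet treat Wasserstein regret for finite-dimensional decisions [3], and they show that affine policies can be suboptimal for regret in linear-quadratic control [4]. The closest work is that of Nietert and Kuhn [5], who find the exact small-radius constant and global rates for linear regression. Their decision and their benchmark are both linear. In our model a linear benchmark can understate the regret by an arbitrarily large factor (Example 5.3).

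Minimizing the Bayesian error near a normal prior is Witsenhausen's problem in its transport formulation [6], and two of our tools come from that literature. The entropy constraint in Section 2 is a matrix form of the data processing argument of Grover, Wagner and Sahai [7]. The codebook priors in Section 3 follow the dirty-paper and hybrid coding schemes of [8, 9], implemented with the Poisson construction of Li and Anantharam [10]. For isotropic models, our inequality (2.4) is equivalent to a known regularization estimate for gradient flows [11]. The idea of abandoning a Bayesian rule at extreme observations appears in Efron and Morris [12]. To our knowledge, the problems (1.2) have not been studied before.

Section 2 derives upper bounds, Section 3 derives lower bounds, and Section 4 combines them. Section 5 treats small radii. Two technical proofs are deferred to the appendix.

**Notation.** After shifting and whitening, $w\sim\mathcal N(0,I)$ with density $\varphi$, and $\widehat{\mathbb P}=\mathcal N(0,\Sigma)$. We assume $\Sigma\succ0$. We may also assume that $H$ has full row rank, because the component of $y$ orthogonal to the range of $H$ is independent noise that can be averaged out of any estimator. We write $\|v\|_M^2=v^\top Mv$, $h$ for the operator norm of $H$, and $\operatorname{ent}$ for differential entropy. Set
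$$G=H\Sigma H^\top+I,\quad A=\Sigma H^\top G^{-1},\quad K=I-AH,\quad P=K\Sigma\succ0,\quad \lambda=\lambda_{\max}(I-G^{-1})\in(0,1).$$
For $\hat x\sim\widehat{\mathbb P}$, the nominal measurement $\hat y=H\hat x+w$ has density $p$, and $\varepsilon=\hat x-A\hat y\sim\mathcal N(0,P)$ is independent of $\hat y$. The maximal correlation of $\hat x$ and $\hat y$ is $\sqrt\lambda$. For all vectors $x,y$ we have $\|Hx\|_{G^{-1}}\le\sqrt\lambda\|x\|_{\Sigma^{-1}}$ and $\|Ay\|_{\Sigma^{-1}}\le\sqrt\lambda\|y\|_{G^{-1}}$. Factorizing the nominal joint density in two ways gives
$$\|x-Ay\|^2_{P^{-1}}+\|y\|^2_{G^{-1}}=\|x\|^2_{\Sigma^{-1}}+\|y-Hx\|^2,\qquad \det P\det G=\det\Sigma. \tag{1.3}$$

## 2. A Conservative Approximation

We summarize a coupling $(\hat x,x)$ by its second moment matrix $S$ and its expected posterior covariance matrix $M$. Both are partitioned into $n\times n$ blocks. With $\bar H=[\,0\;\;H\,]$, define
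$$G(S)=\bar HS\bar H^\top+I,\qquad L(S)=S-S\bar H^\top G(S)^{-1}\bar HS,\qquad \sigma(S,M)=\tfrac12\log\frac{\det M_{11}\det G(S)}{\det\Sigma},$$
and consider the problem
$$\begin{aligned}V(\rho)=\max\;&\operatorname{Tr}[L(S)_{22}-M_{22}]\\ \text{s.t.}\;&S\succeq0,\quad S_{11}=\Sigma,\quad \operatorname{Tr}[S_{11}+S_{22}-2S_{12}]\le\rho^2,\\ &0\preceq M\preceq L(S),\quad\sigma(S,M)\ge0.\end{aligned} \tag{2.1}$$
The Schur complement $L$ is matrix concave and $\sigma$ is concave. Thus (2.1) is a convex program with a compact feasible set. The next lemma is proved in the appendix.

**Lemma 2.1 (Normal realization).** *For every feasible $(S,M)$ there is a centered normal vector $(\hat x,x,u)$, independent of $w$, such that $(\hat x,x)$ has covariance matrix $S$ and conditional covariance matrix $M$ given $u$ and $y=Hx+w$. If $M$ has rank $n$, then $x$ is a linear function of $(\hat x,u)$.*

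At small radii, (2.1) is governed by the constant
$$\kappa=\max\big\{\|b+c\|^2:\|b\|\le1,\ \|c\|_{P^{-1}}\le\|Hb\|\big\}=\Big(\max_{\|a\|=\|b\|=1}\langle a,b\rangle+\|a\|_P\|Hb\|\Big)^2>1. \tag{2.2}$$

**Lemma 2.2 (Quadratic inequality).** *Let $c,d$ be square-integrable random vectors with $\mathbb E\|c\|_{P^{-1}}^2\le\mathbb E\|Hd\|^2$, and let $b$ be a conditional expectation of $d$. Then $\mathbb E\|b+c\|^2\le\kappa\,\mathbb E\|d\|^2-\mathbb E\|d-b\|^2$.*

*Proof of Lemma 2.2.* The quadratic form $\kappa\|b\|^2-\|b+c\|^2$ is non-negative wherever $\|Hb\|^2-\|c\|^2_{P^{-1}}$ is, and the latter is positive somewhere. The S-lemma [13] therefore provides $\tau\ge0$ with
$$\|b+c\|^2+\tau\big(\|Hb\|^2-\|c\|^2_{P^{-1}}\big)\le\kappa\|b\|^2\qquad\forall b,c\in\mathbb R^n. \tag{2.3}$$
Apply (2.3) to $(b,c)$ and to $(d-b,0)$, add, and take expectations. The claim follows because $\mathbb E[b(d-b)^\top]=0$. ∎

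**Theorem 2.3 (Upper bounds).** *If $(S^\star,M^\star)$ solves (2.1), then the estimator $\psi^\star(y)=S^\star_{22}H^\top G(S^\star)^{-1}y$ satisfies $\sup_{\mathbb Q\in\mathbb B_\rho}\mathcal R(\psi^\star,\mathbb Q)\le V(\rho)\le\kappa\rho^2$. Moreover, every prior with finite second moments satisfies*
$$\mathbb E_{\mathbb Q}\big\|\mathbb E_{\mathbb Q}[x|y]-Ay\big\|^2\le\kappa\,\mathbb W(\mathbb Q,\widehat{\mathbb P})^2. \tag{2.4}$$

*Proof of Theorem 2.3.* Fix $\mathbb Q\in\mathbb B_\rho$ and an optimal coupling $(\hat x,x)$ independent of $w$, and form $S$ and $M$ as above. The best linear predictor of $(\hat x,x)$ from $y$ has error matrix $L(S)$, so $M\preceq L(S)$. In addition,
$$\operatorname{ent}(y)+\operatorname{ent}(\hat x|y)=\operatorname{ent}(\hat x)+\operatorname{ent}(y|\hat x)\ge\operatorname{ent}(\hat x)+\operatorname{ent}(w).$$
Bounding the left side by normal entropies gives $\sigma(S,M)\ge0$. Hence $(S,M)$ is feasible. The regret of $y\mapsto By$ under $\mathbb Q$ equals
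$$j(B;S,M)=\operatorname{Tr}\big[(I-BH)S_{22}(I-BH)^\top+BB^\top-M_{22}\big].$$
This function is affine in $(S,M)$, and it is strictly convex and coercive in $B$. Its minimizer is $S_{22}H^\top G(S)^{-1}$, and its minimum is the objective of (2.1). By the minimax theorem, $\min_B\max_{S,M}j=V(\rho)$. A minimizing $B$ forms a saddle point with $(S^\star,M^\star)$ and is therefore the slope of $\psi^\star$.

Both remaining claims follow once we show that $j(A;S,M)\le\kappa\rho^2$ for all feasible $(S,M)$. In the realization of Lemma 2.1, set $d=x-\hat x$, $b=\mathbb E[d|u,y]$ and $c=\mathbb E[\hat x|u,y]-Ay$. Then $j(A;S,M)=\mathbb E\|b+c\|^2$. Taking expectations in (1.3) at $(\hat x,y)$ yields
$$\mathbb E\|c\|^2_{P^{-1}}+\operatorname{Tr}[P^{-1}M_{11}]+\operatorname{Tr}[G^{-1}G(S)]=n+m+\mathbb E\|Hd\|^2 .$$
As $t\ge1+\log t$, the two traces sum to at least $n+m+2\sigma(S,M)\ge n+m$. Thus Lemma 2.2 applies. ∎

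## 3. Lower Bounds from Randomized Priors

A known prior causes no regret, so nature must randomize. We use one construction for small radii and another for large ones.

### 3.1. Plane Wave Priors

**Lemma 3.1 (Matched plane waves).** *Let the unit vectors $a,b$ attain the second maximum in (2.2), and let $\vartheta$ be uniform on $[0,2\pi]$ and independent of $(\hat x,w)$. There are $\nu\in\mathbb R^n$ and $\xi\in\mathbb R^m$ with $\|\xi\|^2\le2$ such that $d_\vartheta=b\cos(\langle\nu,\hat x\rangle+\vartheta)$ and $\omega=\langle\xi,\hat y\rangle+\vartheta$ satisfy*
$$\mathbb E\big[\langle a,Kd_\vartheta\rangle\cos\omega-\langle a,\varepsilon\rangle\langle\xi,Hd_\vartheta\rangle\sin\omega\big]=\frac{\sqrt\kappa}{2e}. \tag{3.1}$$
*Moreover, $\|a\|_P\|Hb\|\le\sqrt\kappa$ and $|\langle a,Kb\rangle|\le\sqrt\kappa$.*

*Proof of Lemma 3.1.* The variables $X_1=\langle a,\varepsilon\rangle$ and $X_2=-\langle Hb,w\rangle$ have standard deviations $s_1=\|a\|_P$ and $s_2=\|Hb\|$, which are positive because $\kappa>1$. As $\varepsilon=K\hat x-Aw$ with $K$ invertible, their correlation $\gamma=\langle a,AHb\rangle/(s_1s_2)$ lies in $(-1,1)$. Set
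$$Z=(X_1/s_1+X_2/s_2)/\sqrt{1+\gamma}.$$
Then $\operatorname{Var}Z=2$ and $\operatorname{Cov}(X_i,Z)=s_i\sqrt{1+\gamma}$. Define $\nu,\xi$ by $Z=\langle\nu,\hat x\rangle-\langle\xi,\hat y\rangle$. The coefficient of $w$ in $Z$ is $-\xi$, so $\|\xi\|^2\le2$ and $\langle\xi,Hb\rangle=\operatorname{Cov}(X_2,Z)$. After averaging over $\vartheta$, the left side of (3.1) becomes
$$\tfrac12\mathbb E\big[\langle a,Kb\rangle\cos Z+\langle\xi,Hb\rangle X_1\sin Z\big]=\frac{\langle a,Kb\rangle+s_1s_2(1+\gamma)}{2e}=\frac{\langle a,b\rangle+s_1s_2}{2e}.$$
This proves (3.1). The last two bounds hold because $\langle a,b\rangle\ge0$ at a maximizer and $\langle a,Kb\rangle=\langle a,b\rangle-\gamma s_1s_2$. ∎

**Proposition 3.2 (Small radii).** *If $h\rho\le1/50$, then $r_{\mathcal F}(\rho)\ge\kappa\rho^2/100$.*

*Proof of Proposition 3.2.* Set $x=\hat x+\rho d_\vartheta$. The law of $x$ belongs to $\mathbb B_\rho$, both conditionally on $\vartheta$ and unconditionally. Set $f=a\cos(\langle\xi,y\rangle+\vartheta)$. Averaging the regret over $\vartheta$ and using $\|f\|\le1$ gives
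$$r_{\mathcal F}(\rho)\ge\mathbb E\big\|\mathbb E[x|y,\vartheta]-\mathbb E[x|y]\big\|^2\ge\big(\mathbb E\langle x-\mathbb E[x|y],f\rangle\big)^2 .$$
We have $x-Ay=\varepsilon+\rho Kd_\vartheta$ and $f=a\cos(\omega+\delta)$, where $\delta=\rho\langle\xi,Hd_\vartheta\rangle$ satisfies $|\delta|\le\sqrt2\rho\|Hb\|$. Note that $\mathbb E[\varepsilon\cos\omega]=0$. Taylor's theorem and Lemma 3.1 thus yield
$$\mathbb E\langle x-Ay,f\rangle\ge\rho\sqrt\kappa\big(1/(2e)-(1+\sqrt2)h\rho\big).$$
By Pinsker's inequality and the convexity of relative entropy,
$$\mathbb E\|\mathbb E[f|y]\|^2\le2I(\vartheta;y)\le\rho^2\,\mathbb E\|Hd_\vartheta\|^2\le h^2\rho^2 .$$
Together with (2.4), this gives $\mathbb E\langle\mathbb E[x|y]-Ay,f\rangle\le\sqrt\kappa\,h\rho^2$. The claim follows because $1/(2e)-(2+\sqrt2)/50>1/10$. ∎

### 3.2. Codebook Priors

At larger radii nature can use the measurement to send a coded message to the benchmark. The relevant quantity is the capacity
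$$\operatorname{Cap}(\rho)=\max\big\{\tfrac12\log\det(I+HDH^\top):D\succeq0,\ \operatorname{Tr}D\le\rho^2\big\}.$$

**Proposition 3.3 (Large capacity).** *We have $r_{\mathcal F}(\rho)\ge\big(1-25\operatorname{Cap}(\rho)^{-1/4}\big)V(\rho)$.*

*Proof of Proposition 3.3.* Write $V=V(\rho)$ and $\theta=\operatorname{Cap}(\rho)^{-1/4}$. We may assume that $\theta<1/25$.

*Step 1: A feasible point with slack.* Consider two pairs of the form $(S,L(S))$. The first comes from $x=\hat x$ and has zero transport cost and $\sigma=0$. The second comes from $x=\hat x+d$ with an independent capacity-achieving normal $d$ and has $\sigma=\theta^{-4}$. Combine them with a maximizer of (2.1), using the weights $\theta,\theta,1-2\theta$. Then decrease $M_{22}$ to $M_{21}M_{11}^{-1}M_{12}$. The resulting pair $(S,M)$ is feasible, and with $v$ denoting its objective value we have
$$v\ge(1-2\theta)V,\qquad\operatorname{Tr}[S_{11}+S_{22}-2S_{12}]\le(1-\theta)\rho^2,\qquad\sigma(S,M)\ge\theta^{-3},\qquad\operatorname{rank}M=n .$$
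Write $M=FF^\top$ with $F\in\mathbb R^{2n\times n}$. For any unit vector $z$, replacing $M$ by $F(I-zz^\top/2)F^\top$ lowers $\sigma$ by $\frac12\log2$ and so preserves feasibility. The best $z$ raises the objective by $\lambda_{\max}(M_{22})/2$. Hence $\lambda_{\max}(M_{22})\le2(V-v)\le V$.

Take the realization of Lemma 2.1 and write $x=By+\mu+\zeta$, where $By=\mathbb E[x|y]$ and $\mu=\mu(u,y)=\mathbb E[x|u,y]-By$. The vectors $y,\mu,\zeta$ are independent, $\mathbb E\|\mu\|^2=v$, and $\operatorname{Cov}\zeta=M_{22}\preceq VI$.

Let $i(u;y)=\log(d\mathbb P_{u|y}/d\mathbb P_u)$, and define the other information densities likewise. By the chain rule,
$$\Delta:=i(u;y)-i(u;\hat x)=i(u;y|\hat x)-i(u;\hat x|y).$$
As $x$ is a function of $(\hat x,u)$, we have $\mathbb E\,i(u;y|\hat x)=\operatorname{ent}(y|\hat x)-\operatorname{ent}(w)\le\theta^{-4}$ and $\mathbb E\Delta=\sigma(S,M)\ge0$. Hence also $\mathbb E\,i(u;\hat x|y)\le\theta^{-4}$. A normal information density with canonical correlations $\gamma_k$ has variance $\sum\gamma_k^2$, which is at most twice its mean $-\frac12\sum\log(1-\gamma_k^2)$. Thus $\operatorname{Var}\Delta\le8\theta^{-4}$.

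*Step 2: The random prior.* Nature draws $J=\lceil\theta^{-4}\rceil$ independent codebooks. Each is a Poisson process of points $(u',t')$, $t'>0$, with intensity $\mathbb P_u\times\mathrm{Leb}$. Given the codebooks, a signal is generated as follows. Draw $\hat x\sim\widehat{\mathbb P}$, pick a codebook uniformly, select its point $(u,t)$ that minimizes $t'e^{-i(u';\hat x)}$, and compute $x$ from $(\hat x,u)$.

For fixed $\hat x$, the rescaled points $(u',t'e^{-i(u';\hat x)})$ form a Poisson process with intensity $\mathbb P_{u|\hat x}\times\mathrm{Leb}$. This has three consequences.

- Unconditionally, $(\hat x,x,u,w)$ has the normal law of Step 1.
- The variable $\bar t=te^{-i(u;\hat x)}$ is standard exponential.
- Given the chosen index and $(\hat x,u,t,w)$, the unselected points of all codebooks form a Poisson process with intensity at most $J\,\mathbb P_u\times\mathrm{Leb}$.

The transport costs of the $J$ codebooks are independent, with mean at most $(1-\theta)\rho^2$ and variance at most $\operatorname{Var}\|x-\hat x\|^2\le2\rho^4$. Let $\Gamma$ be the event that their average is at most $\rho^2$. On $\Gamma$ the prior belongs to $\mathbb B_\rho$, and $\mathbb P(\Gamma^c)\le2\theta^2$ by Chebyshev's inequality.

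*Step 3: An estimator that knows the codebooks.* Call a point *listed* if $t'\le(\theta/J)e^{i(u';y)}$, and let $f$ be the sum of $\mu(u',y)$ over all listed points. Let $\Lambda$ be the event that the selected point is listed. If $\Lambda$ fails and $\bar t\le\theta^{-2}$, then $\Delta<\log(J\theta^{-3})\le\theta^{-3}/2$. Hence $\mathbb P(\Lambda^c)\le\theta^2+32\theta^2$.

Write $f=1_\Lambda\mu+f'$. Under the conditioning of Step 2, the vectors $u'$ of the unselected listed points form a Poisson process with intensity at most $\theta\,\mathbb P_{u|y}$. Under $\mathbb P_{u|y}$, the vector $\mu(u',y)$ has the law of $\mu$. The moment formulas for Poisson sums give
$$\mathbb E\|f'\|^2\le(\theta+\theta^2)V,\qquad\mathbb E|\langle\zeta+1_{\Lambda^c}\mu,f'\rangle|\le2\theta V .$$

*Step 4: The regret.* Let $\psi$ have finite worst-case regret, and set $g=\psi(y)-By$. Comparing $\psi$ with $By+f$ shows that this regret is at least
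$$\mathbb E\big[1_\Gamma\big(\|g\|^2-2\langle\mu+\zeta,g\rangle\big)\big]+\mathbb E\big[1_{\Gamma\cap\Lambda}\big(\|\mu\|^2+2\langle\zeta,\mu\rangle\big)\big]+\mathbb E\big[1_\Gamma\big(2\langle\zeta+1_{\Lambda^c}\mu,f'\rangle-\|f'\|^2\big)\big].$$
Put $\pi=\mathbb P(\Gamma|y)$. The vector $\mu+\zeta$ is centered and independent of $y$, with covariance at most $2VI$. Thus $\|\mathbb E[1_\Gamma(\mu+\zeta)|y]\|^2\le2V\pi(1-\pi)$. Minimizing over $g$ for each $y$ bounds the first term below by $-2V\,\mathbb P(\Gamma^c)\ge-4\theta^2V$.

The variable $\|\mu\|^2+2\langle\zeta,\mu\rangle$ has mean $v$ and second moment at most $7V^2$, and $\Gamma\cap\Lambda$ fails with probability at most $35\theta^2$. So the second term is at least $v-16\theta V$. The third is at least $-(5\theta+\theta^2)V$. The sum is at least $(1-25\theta)V$. ∎

## 4. Near-Optimality of Affine Estimators

**Theorem 4.1 (Approximate sandwich theorem).** *There is a universal constant $c>0$ such that, for all $n,m,H,\Sigma$ and $\rho$,*
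$$\max\big\{c,\ 1-25\operatorname{Cap}(\rho)^{-1/4}\big\}V(\rho)\le r_{\mathcal F}(\rho)\le r_{\mathcal A}(\rho)\le\sup_{\mathbb Q\in\mathbb B_\rho}\mathcal R(\psi^\star,\mathbb Q)\le V(\rho).$$

*Proof of Theorem 4.1.* By Theorem 2.3 and Proposition 3.3, it remains to prove $r_{\mathcal F}(\rho)\ge cV(\rho)$ when $\operatorname{Cap}(\rho)\le50^4$. As $\operatorname{Cap}(\rho)\ge\log(h\rho)$, there is a universal $c'\in(0,1)$ with $hc'\rho\le1/50$ in this case. Proposition 3.2 and Theorem 2.3 give $r_{\mathcal F}(\rho)\ge r_{\mathcal F}(c'\rho)\ge\kappa(c'\rho)^2/100\ge(c'/10)^2V(\rho)$. ∎

The value of $c$ produced by this proof is very small. Corollary 5.2 below shows that $c$ cannot exceed $e^{-2}$. We do not know whether $c=e^{-2}$ is admissible.

## 5. Exact Minimax Regret for Small Radii

We now fix $H$ and $\Sigma$ and let $\rho\downarrow0$. Nature can spend its budget in two ways. The first is to move most of the mass slightly. To describe this, define for $d\in L^2(\widehat{\mathbb P};\mathbb R^n)$
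$$Td=\mathbb E\big[d(\hat x)+\varepsilon\langle w,Hd(\hat x)\rangle\,\big|\,\hat y\big],\qquad\kappa_0=\|T\|^2_{L^2\to L^2}.$$
The operator $T$ is the derivative of the Bayesian estimator along the displacement $d$. Indeed, let $\Phi(x,y)=(x-Ay)\varphi(y-Hx)$. Under any prior, with $q$ the density of the measurement,
$$q(y)\big(\mathbb E[x|y]-Ay\big)=\mathbb E_x\Phi(x,y),\qquad\mathbb E_{\hat x}\Phi(\hat x,y)=0,\qquad\mathbb E_{\hat x}\big[D_x\Phi(\hat x,y)d(\hat x)\big]=p(y)\,Td(y). \tag{5.1}$$

The second way is to move a tiny mass far into the tail. To describe this, set
$$W=I+h^2\Sigma,\qquad A_\infty=WH^\top(HWH^\top)^{-1},\qquad\kappa_\infty=\max\big\{\|v\|^2:Hv=0,\ \|v\|_{W^{-1}}\le1\big\}.$$
If $H$ is invertible, then $A_\infty=H^{-1}$ and $\kappa_\infty=0$. Finally, let $\ell=2\sqrt{\log(1/\rho)}$, so that $e^{-\ell^2/2}=\rho^2$, and define the *pretest estimator*
$$\psi_\rho(y)=\begin{cases}Ay&\text{if }\|y\|_{G^{-1}}\le\ell+\ell^{-1/2},\\ A_\infty y&\text{otherwise.}\end{cases}$$

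**Theorem 5.1 (Exact minimax regret).** *We have*
$$\lim_{\rho\downarrow0}\frac{r_{\mathcal A}(\rho)}{\rho^2}=\kappa\qquad\text{and}\qquad\lim_{\rho\downarrow0}\frac{r_{\mathcal F}(\rho)}{\rho^2}=\max\{\kappa_0,\kappa_\infty\}.$$
*These limits are attained by $y\mapsto Ay$ and by $\psi_\rho$, respectively.*

**Corollary 5.2 (The price of affine estimators).** *For all $H$ and $\Sigma$,*
$$1<\lim_{\rho\downarrow0}\frac{r_{\mathcal A}(\rho)}{r_{\mathcal F}(\rho)}\le e^2 .$$
*Both bounds are sharp already for $n=m=1$.*

**Example 5.3 (Scalar signals).** For polynomial $d$, Gaussian integration by parts gives
$$Td=P\,\mathbb E\big[\nabla\big(\langle\Sigma^{-1}\hat x,d(\hat x)\rangle-\operatorname{div}d(\hat x)\big)\,\big|\,\hat y\big].$$
Thus $T$ preserves the Hermite degree in every dimension. If $n=m=1$, Mehler's formula shows that $T$ has norm $(1-\lambda)(k+1)\lambda^{k/2}$ in degree $k$. Hence
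$$\kappa=(1+\sqrt\lambda)^2,\qquad\kappa_0=(1-\lambda)^2\max_{k=0,1,\dots}(k+1)^2\lambda^k,\qquad\kappa_\infty=0 .$$
At unit signal-to-noise ratio, $\lambda=1/2$, we get $\kappa\approx2.91$ and $\kappa_0=9/16$. As $\lambda\downarrow0$, both constants tend to $1$. As $\lambda\uparrow1$, they tend to $4$ and $4/e^2$.

By contrast, a direct computation shows that the worst-case regret of $Ay$ over the *normal* priors in $\mathbb B_\rho$ is $(1-\lambda)^2\max\{1,4\lambda\}\rho^2+o(\rho^2)$. This is also its worst-case regret against affine benchmarks, and the coefficient vanishes as $\lambda\uparrow1$.

The proof of Theorem 5.1 uses three lemmas and one proposition. We first record another formula for $\kappa$. For $x,z\in\mathbb R^n$, the invertible substitution $b=x-z$, $c=z-AHx$ and the identity (1.3) turn (2.2) into
$$\kappa=\max\big\{\|x-AHx\|^2/\|x-z\|^2:\ x\ne z,\ \|z\|_{\Sigma^{-1}}\le\|Hx\|_{G^{-1}}\big\}. \tag{5.2}$$
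The supremum is unchanged if the inequality is made strict, because $Hb\neq0$ at a maximizer of (2.2).

**Lemma 5.4 (Linearized regret).** *We have $\kappa/e^2\le\kappa_0<\kappa$.*

*Proof of Lemma 5.4.* Write $Td=b+c$ with $b=\mathbb E[d|\hat y]$. Given $\hat y$, the components of $P^{-1/2}\varepsilon$ are orthonormal. Bessel's inequality gives $\mathbb E\|c\|^2_{P^{-1}}\le\mathbb E\langle w,Hd\rangle^2=\mathbb E\|Hd\|^2$. By Lemma 2.2 and the maximal correlation bound,
$$\mathbb E\|Td\|^2\le\kappa\,\mathbb E\|d\|^2-(1-\lambda)\,\mathbb E\|d-\mathbb Ed\|^2 .$$
Thus $\kappa_0\le\kappa$. If equality held, a normalized maximizing sequence would have a constant unit vector $b$ as a limit point. As $Tb=b-AHb$, the vector $c=-AHb$ would satisfy $\|b+c\|^2=\kappa>1$, so $Hb\ne0$. By (1.3), $\|c\|^2_{P^{-1}}=\|Hb\|^2-\|Hb\|^2_{G^{-1}}<\|Hb\|^2$. A small change of $c$ would then increase $\|b+c\|$, contradicting (2.2).

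For the lower bound, take $a,d_\vartheta,\omega$ from Lemma 3.1. Integration by parts in $w$ shows that $\mathbb E\langle Td_\vartheta,a\cos\omega\rangle$ equals the left side of (3.1). Since $\mathbb E\|d_\vartheta\|^2=\mathbb E\cos^2\omega=1/2$, the Cauchy-Schwarz inequality gives $\sqrt\kappa/(2e)\le\sqrt{\kappa_0}/2$. ∎

**Lemma 5.5 (Interpolation).**

*(i) For all $x,z\in\mathbb R^n$,*
$$\|x-A_\infty Hx\|^2\le\kappa_\infty\Big(\|x-z\|^2+h^{-2}\big(\|z\|^2_{\Sigma^{-1}}-\|Hx\|^2_{G^{-1}}\big)\Big).$$

*(ii) If $\kappa_\infty>0$, then there are $x_+\ne x_-$, $z_\pm$ and $y_0$ with $Hx_\pm=y_0$, $\|z_\pm\|_{\Sigma^{-1}}=\|y_0\|_{G^{-1}}=1$ and*
$$\|x_+-x_-\|=\sqrt{\kappa_\infty}\,\big(\|x_+-z_+\|+\|x_--z_-\|\big).$$

*(iii) We have $\kappa_\infty<\kappa$.*

*Proof of Lemma 5.5.* For $y=Hx$, an orthogonal decomposition and completion of the square give
$$\|x-A_\infty y\|^2_{W^{-1}}+\|y\|^2_{(HWH^\top)^{-1}}=\|x\|^2_{W^{-1}}=\min_z\big\{\|x-z\|^2+h^{-2}\|z\|^2_{\Sigma^{-1}}\big\}, \tag{5.3}$$
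with minimizer $z=h^2\Sigma W^{-1}x$. Assertion (i) follows because $HWH^\top\preceq h^2G$ and $H(x-A_\infty y)=0$.

For (ii), choose $y_0$ with $\|y_0\|_{G^{-1}}=1$ such that $G^{-1}y_0$ is a top eigenvector of $HH^\top$. Then $(HWH^\top)^{-1}y_0=h^{-2}G^{-1}y_0$. Let $v$ attain $\kappa_\infty$, and set $x(s)=A_\infty y_0+sv$ and $z(s)=h^2\Sigma W^{-1}x(s)$. We have $z(0)=Ay_0$, so $\|z(0)\|_{\Sigma^{-1}}<1$. Hence $\|z(s)\|_{\Sigma^{-1}}=1$ at two points $s_-<0<s_+$. At these points (5.3) gives $\|x(s)-z(s)\|=|s|$, which proves (ii).

For (iii), assume $\kappa_\infty>0$. As $HAy_0\ne y_0$, the point $Ay_0$ is not on the segment from $x_-$ to $x_+$. By (5.2),
$$\|x_+-x_-\|<\|x_+-Ay_0\|+\|x_--Ay_0\|\le\sqrt\kappa\,\big(\|x_+-z_+\|+\|x_--z_-\|\big).$$
Comparison with (ii) proves the claim. ∎

**Lemma 5.6 (Remote atoms).** *Fix $x_0,z_0$ and $y_0=Hx_0$ with $\|z_0\|_{\Sigma^{-1}}<1<\|y_0\|_{G^{-1}}$. For $\psi$ with finite worst-case regret, set $\bar\psi=\ell^{-1}\mathbb E[\psi(\ell y_0+w)\mid\|w\|\le\sqrt\ell\,]$. Then, uniformly in $\psi$,*
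$$\sup_{\mathbb Q\in\mathbb B_\rho}\mathcal R(\psi,\mathbb Q)^{1/2}\ge(1-o(1))\,\rho\,\frac{\|\bar\psi-x_0\|-o(1)}{\|x_0-z_0\|}.$$

*Proof of Lemma 5.6.* Let $\alpha=\rho^2/(\ell\|x_0-z_0\|+1)^2$. The unit ball around $\ell z_0$ has nominal mass $\rho^{2\|z_0\|^2_{\Sigma^{-1}}+o(1)}$, which exceeds $\alpha$ for small $\rho$. Moving mass $\alpha$ from this ball to the point $\ell x_0$ produces a prior $\mathbb Q\in\mathbb B_\rho$. Uniformly over $y=\ell y_0+w$ with $\|w\|\le\sqrt\ell$,
$$\big\|\mathbb E_{\mathbb Q}[x|y]-\ell x_0\big\|\le\frac{p(y)\,\mathbb E[\|\hat x-\ell x_0\|\mid\hat y=y]}{\alpha\varphi(w)}\le\rho^{2\|y_0\|^2_{G^{-1}}-2-o(1)}\to0 .$$
Restrict the regret to the event $\{x=\ell x_0,\ \|w\|\le\sqrt\ell\}$, which has probability $(1-o(1))\alpha$, and apply Jensen's inequality. ∎

The next proposition shows that nature has no better strategy than these two. Its proof is in the appendix.

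**Proposition 5.7 (Regret of the pretest estimator).** *We have $\sup_{\mathbb Q\in\mathbb B_\rho}\mathcal R(\psi_\rho,\mathbb Q)\le(\max\{\kappa_0,\kappa_\infty\}+o(1))\rho^2$.*

*Proof of Theorem 5.1.* The upper bounds are (2.4) and Proposition 5.7. Three lower bounds remain.

First, take affine estimators that are optimal up to $o(\rho^2)$. Their regret under $\widehat{\mathbb P}$ tends to zero, so their slopes tend to $A$ and their intercepts to $0$. Hence $\bar\psi\to AHx_0$ in Lemma 5.6. Every pair that satisfies the constraint of (5.2) strictly can be rescaled to meet the hypothesis of that lemma. Therefore $\liminf r_{\mathcal A}(\rho)/\rho^2\ge\kappa$.

Second, if $\kappa_\infty>0$, apply Lemma 5.6 to the two pairs $((1+t)x_\pm,(1-t)z_\pm)$ for small $t>0$. Both give the same $\bar\psi$. The triangle inequality and Lemma 5.5(ii) yield $\liminf r_{\mathcal F}(\rho)/\rho^2\ge\kappa_\infty$ upon letting $t\downarrow0$.

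Third, let $\mathbb E\|d\|^2=1$. Denote by $q_\pm$ and $\psi_\pm$ the measurement densities and Bayesian estimators for the signals $\hat x\pm\rho d(\hat x)$. Minimizing the average of the two regrets pointwise gives
$$r_{\mathcal F}(\rho)\ge\frac12\int\|\psi_+-\psi_-\|^2\frac{q_+q_-}{q_++q_-}\,dy .$$
For fixed $y$, the derivative $D_x\Phi(x,y)$ grows at most linearly in $x$. By (5.1) and dominated convergence, $q_\pm\to p$ and $(\psi_\pm(y)-Ay)/\rho\to\pm Td(y)$ pointwise. Fatou's lemma gives $\liminf r_{\mathcal F}(\rho)/\rho^2\ge\mathbb E\|Td\|^2$. The supremum of the right side over $d$ is $\kappa_0$. ∎

*Proof of Corollary 5.2.* The bounds follow from Theorem 5.1, Lemma 5.4 and Lemma 5.5(iii). Their sharpness follows from Example 5.3. ∎

## Appendix A. Auxiliary Results

*Proof of Lemma 2.1.* For $M\succeq0$ with $\bar HM\bar H^\top\prec I$, define
$$U(M)=M+M\bar H^\top(I-\bar HM\bar H^\top)^{-1}\bar HM .$$
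On positive definite matrices, $U(M)=(M^{-1}-\bar H^\top\bar H)^{-1}$ and $L(S)=(S^{-1}+\bar H^\top\bar H)^{-1}$. By continuity, $U$ is monotone and inverse to $L$ on singular matrices too. A feasible $M$ lies in the domain of $U$ because $\bar HL(S)\bar H^\top=I-G(S)^{-1}$. Hence $S'=U(M)$ satisfies $M\preceq S'\preceq S$ and $L(S')=M$.

Let $(\hat x,x)$ be the sum of $u\sim\mathcal N(0,S-S')$ and an independent $\mathcal N(0,S')$ vector. This proves the first claim. If $M$ has rank $n$, then so does $S'$. As $S'_{11}\succeq M_{11}\succ0$, the conditional covariance of $x$ given $(\hat x,u)$ then vanishes. ∎

*Proof of Proposition 5.7.* By Brenier's theorem [14], each $\mathbb Q\in\mathbb B_\rho$ is the law of $x=\hat x+d(\hat x)$ with $\mathbb E\|d\|^2\le\rho^2$. Fix $0<\eta\le(1-\sqrt\lambda)/4$ and set $\theta=\eta^2/8$. All estimates below are uniform in $\mathbb Q$, and $C$ denotes constants that depend only on $H,\Sigma,\eta$. Let $Y=\{y:\|y\|_{G^{-1}}\le\ell+\ell^{-1/2}\}$, and partition the values of $\hat x$ into
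$$E_0=\{\|d\|\le\rho^\theta\},\qquad E_1=E_0^c\cap\{\|Hx\|_{G^{-1}}\le(1-\eta)\ell\},\qquad E_2=E_0^c\setminus E_1 .$$
The event $O=\{\|\hat x\|_{\Sigma^{-1}}>(1+\eta)\ell\}$ satisfies $\mathbb E[1_O(\ell^2+\|\hat x\|^2)]=o(\rho^2)$. On $E_2\setminus O$ we have $h\|d\|\ge\|Hd\|_{G^{-1}}\ge(1-\sqrt\lambda)\ell/2$. With $C_0=4h^2/(1-\sqrt\lambda)^2$, Markov's inequality gives
$$\begin{aligned}&\mathbb P(E_0^c)\le\rho^{2-2\theta},&&\mathbb E[1_{E_1}(\ell^2+\|x\|^2)]\le C\ell^2\rho^{2-2\theta},\\&\ell^2\,\mathbb P(E_2)\le(C_0+o(1))\rho^2,&&\mathbb E[1_{E_2}(\ell^2+\|x\|^2)]\le C\rho^2.\end{aligned} \tag{A.1}$$

*Step 1: The regret outside $Y$.* By Jensen's inequality, this part is at most $\mathbb E[1_{y\notin Y}\|x-A_\infty y\|^2]$. We bound the contribution of each $E_k$.

On $E_0$, the event $y\notin Y$ forces $\|\hat y\|_{G^{-1}}>\ell+\ell^{-1/2}-h\rho^\theta$, and $\|x-A_\infty y\|\le C(1+\|\varepsilon\|+\|\hat y\|)$. The contribution is at most $C\ell^m\rho^2e^{-\sqrt\ell}=o(\rho^2)$.

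On $E_1$, the same event forces $\|w\|>\eta\ell$. By (A.1), the contribution is at most $\rho^{2-2\theta+2\eta^2-o(1)}=o(\rho^2)$.

On $E_2$, drop the indicator of $y\notin Y$. The contribution is at most $\mathbb E[1_{E_2}\|x-A_\infty Hx\|^2]+C\,\mathbb P(E_2)$. Apply Lemma 5.5(i) with $z=\hat x$, noting that $\|\hat x\|^2_{\Sigma^{-1}}-\|Hx\|^2_{G^{-1}}\le4\eta\ell^2$ on $E_2\setminus O$. In total, the regret outside $Y$ is at most
$$\kappa_\infty\,\mathbb E[1_{E_2}\|d\|^2]+4\kappa_\infty h^{-2}C_0\,\eta\rho^2+o(\rho^2). \tag{A.2}$$

*Step 2: We have $q\ge(1-o(1))p$ on $Y$.* Condition on $\hat y=y\in Y$. With probability $1-o(1)$ we have $\|\varepsilon\|\le\sqrt\ell$, and then $\|w\|\le C\ell$ and $\|\hat x\|_{\Sigma^{-1}}\le(\sqrt\lambda+o(1))\ell$. At such points the nominal prior density is at least $\rho^{2\lambda+o(1)}$, while the posterior density is bounded. Hence
$$\mathbb P(E_0^c\,|\,\hat y=y)\le o(1)+\rho^{2-2\theta-2\lambda-o(1)}=o(1).$$
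The claim follows from $q(y)/p(y)\ge\mathbb E\big[1_{E_0}\exp(-h\rho^\theta\|w\|-h^2\rho^{2\theta}/2)\,\big|\,\hat y=y\big]$.

By (5.1), the regret inside $Y$ equals $\int_Y\|N_0+N_1+N_2\|^2/q\,dy$, where
$$N_0(y)=\mathbb E_{\hat x}\big[1_{E_0}(\Phi(x,y)-\Phi(\hat x,y))-1_{E_0^c}\Phi(\hat x,y)\big],\qquad N_k(y)=\mathbb E_{\hat x}[1_{E_k}\Phi(x,y)]\quad(k=1,2).$$

*Step 3: The term $N_0$.* Taylor's theorem gives
$$\|N_0/p-T(1_{E_0}d)\|\le\mathbb E\big[1_{E_0}\|d\|^2\Theta\,\big|\,\hat y\big]+\mathbb E\big[1_{E_0^c}\|\varepsilon\|\,\big|\,\hat y\big],$$
where $\Theta=C(1+\|\varepsilon\|)(1+\|w\|)^2e^{h\|w\|}$ has finite moments of all orders. With $s=1-\theta/2$ we have $1_{E_0}\|d\|^2\le\rho^\theta\|d\|^s$. By Hölder's inequality, the first term has $L^2$ norm at most $C\rho^{\theta+s}=o(\rho)$.

For each $s'<1$, Hölder's inequality bounds the second term by a constant times $\mathbb P(E_0^c|\hat y)^{s'}$. Nelson's hypercontractive inequality [15] states that $\|\mathbb E[f(\hat x)|\hat y]\|_{L^2}\le\|f(\hat x)\|_{L^{1+\lambda}}$. The second term therefore has $L^2$ norm $O(\rho^{(2-2\theta)s'/(1+\lambda)})$. This is $o(\rho)$ for $s'$ close to $1$, because $2\theta<1-\lambda$. Together with Step 2, we obtain
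$$\int_Y\|N_0\|^2/q\,dy\le\kappa_0\,\mathbb E[1_{E_0}\|d\|^2]+o(\rho^2). \tag{A.3}$$

*Step 4: The terms $N_1$ and $N_2$.* We have $\mathbb E_{\hat x}[1_{E_k}\varphi(y-Hx)]\le\min\{q(y),\mathbb P(E_k)\}$. The Cauchy-Schwarz inequality and Step 2 give
$$\int_Y\frac{\|N_k\|^2}{q}\,dy\le C\,\mathbb E\big[1_{E_k}(\ell^2+\|x\|^2)\beta_k(x)\big],\qquad\beta_k(x)=\int_Y\min\Big\{1,\frac{\mathbb P(E_k)}{p(y)}\Big\}\varphi(y-Hx)\,dy .$$
On $E_1$, the condition $\|y-Hx\|\le\eta\ell/2$ implies $p(y)\ge\rho^{2-\eta}/C$. Hence $\beta_1(x)\le\rho^{\eta^2/2-o(1)}+C\rho^{\eta-2\theta}$ there. By (A.1) and the choice of $\theta$, the integral for $k=1$ is $o(\rho^2)$.

For $k=2$, we have $\mathbb P(E_2)/p(y)\le Ce^{-\sqrt\ell}$ whenever $\|y\|_{G^{-1}}\le\ell-\ell^{-1/2}$. The rest of $Y$ is a shell that meets every ball of fixed radius in volume $O(\ell^{-1/2})$. Its mass under $\mathcal N(Hx,I)$ thus tends to zero uniformly in $x$. Hence $\sup_x\beta_2(x)=o(1)$, and by (A.1) this integral is also $o(\rho^2)$.

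By the triangle inequality, the right side of (A.3) bounds the whole regret inside $Y$. Adding (A.2) bounds the total regret by $(\max\{\kappa_0,\kappa_\infty\}+4\kappa_\infty h^{-2}C_0\eta+o(1))\rho^2$. Neither $\psi_\rho$ nor $C_0$ depends on $\eta$, so we may let $\eta\downarrow0$. ∎
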